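# A short proof of the Bahadur representation for simplex-based $L_p$ location estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimators of location in $\mathbb R^d$ that minimize the average $p$th power of the measure of $\ell$-dimensional data-based simplices. For $(p,\ell)\neq(1,d)$, Dürre and Paindaveine established a Bahadur representation and asymptotic normality. They assumed finite moments of order $2p$, a nondegeneracy condition and, for $p<2$, an inverse moment condition. We give a short proof of this theorem under the same assumptions. A single Taylor inequality, averaged over the simplices, approximates the empirical objective function by a quadratic one, uniformly near the population minimizer. From the theory of U-statistics, only the law of large numbers and Hoeffding's projection theorem are needed. We also give a short proof of their formulas for spherical distributions with no atom at the centre, which show that the limiting distribution then does not depend on $\ell$.

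*MSC2020 subject classifications.* Primary 62G20; secondary 62H12, 60D05.

*Key words and phrases.* Bahadur representation, $L_p$ loss functions, multivariate location, random simplices, U-statistics.

## 1. Introduction

The location of a probability measure $P$ over $\mathbb R^d$ is often defined as the point that is closest, on average, to the observations. Dürre and Paindaveine (2022), referred to below as DP, quantify closeness through simplices. Let $X_1,X_2,\dots$ be independent with distribution $P$, and write $m_\ell(\mathrm{Simpl}(x_0,\dots,x_\ell))$ for the $\ell$-measure of the convex hull of $x_0,\dots,x_\ell$. For $p\ge1$ and $\ell\in\{1,\dots,d\}$, DP estimate a minimizer $\mu_P$ of

$$O_P(\mu):=\mathrm E\big[m_\ell^p(\mathrm{Simpl}(X_1,\dots,X_\ell,\mu))\big]\tag{1.1}$$

by a minimizer $\hat\mu_n$ of

$$O_n(\mu):=\binom n\ell^{-1}\sum_{1\le i_1<\dots<i_\ell\le n}m_\ell^p(\mathrm{Simpl}(X_{i_1},\dots,X_{i_\ell},\mu)).\tag{1.2}$$

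The family contains the spatial median ($p=\ell=1$) and the median of Oja (1983) ($p=1$, $\ell=d$), and its members with $\ell=d$ are affine-equivariant. The main result of DP, their Theorem 2.5, is a Bahadur representation for $\hat\mu_n$ when $(p,\ell)\ne(1,d)$. Their Theorem 2.7 evaluates this representation for spherical distributions, where the dependence on $\ell$ disappears. Paindaveine (2022) had earlier studied the case $p=1$, $\ell<d$, with explicit formulas for spherical Gaussian distributions.

The established approach to such results is the theory of convex M-estimation; see Haberman (1989), Niemiro (1992) and Hjort and Pollard (1993), and, for U-statistics, Bose (1998) and Brunel (2025). It has four stages:

1. Show that $O_P$ is twice differentiable at $\mu_P$, with a positive definite Hessian.
2. Bound the variance of a U-statistic of first-order remainders, to approximate $O_n$ at each fixed local parameter.
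3. Turn this pointwise approximation into a uniform one through a convergence theorem for random convex functions.
4. Compare the minimizers of $O_n$ and of its quadratic approximation.

The general theorems take the first stage as an assumption. So does the recent Theorem 3.4 of Godichon-Baggioni and Sallé (2026), which concerns (1.2) for $p=1$. That theorem covers the Oja median, but requires more than two finite moments. As for DP, their proof of Theorem 2.5 identifies the Hessian of $O_P$, and they report that their proof of Theorem 2.7 is very long and rests on new results in stochastic geometry. (We know these two proofs only from the account in the main text of DP, as their supplement was not available to us.)

In this note, one deterministic inequality replaces the differentiability argument of the first stage and the whole of the second and third stages. Near $\mu_P$, each summand of (1.2) differs from its second-order Taylor polynomial by at most $r_\delta\|\mu-\mu_P\|^2$ on the ball of radius $\delta$. Here $r_\delta$ does not depend on $\mu$, and the assumptions of DP give $\mathrm E[r_\delta]\to0$ as $\delta\to0$. The averaged inequality is thus uniform in $\mu$ from the start, and Markov's inequality controls its error. In the spherical case, we reduce the computation to one inner product and one trace, and obtain the trace by changing the signs of the observations.

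Several ingredients are borrowed. Taylor bounds for the norm are used for the spatial median in Möttönen, Nordhausen and Oja (2010). The final comparison of minimizers is the argument of Hjort and Pollard (1993), which we reproduce. The base–height representation (2.1) is already in DP, and beta variables are a classical tool for isotropic simplices (Miles (1971)). No result of DP, and no general theorem on M-estimators, is invoked in the proofs.

Section 2 introduces the relevant quantities (Section 2.1) and states the general result (Section 2.2) and its spherical version (Section 2.3). Section 3 comments on the scope of the method. The proofs are given in the Appendix.

Throughout, $p\ge1$, $d\ge2$ and $\ell\in\{1,\dots,d\}$ are fixed, and $C$ denotes a finite constant that depends only on them. A *flat* is an affine subspace of $\mathbb R^d$, and $P$ is *$(\ell-1)$-smooth* if every $(\ell-1)$-dimensional flat is $P$-null. For a symmetric function $f$ of $\ell$ points, $\mathrm E[f]$ stands for $\mathrm E[f(X_1,\dots,X_\ell)]$, and $U_n[f]$ is the average of $f(X_{i_1},\dots,X_{i_\ell})$ over $1\le i_1<\dots<i_\ell\le n$.

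## 2. Simplex-based $L_p$ location estimators

### 2.1. Definitions

For $x_1,\dots,x_\ell\in\mathbb R^d$, put

$$w:=\ell^{-p}\,m_{\ell-1}^p(\mathrm{Simpl}(x_1,\dots,x_\ell)),$$

with $m_0:=1$. If these points are affinely independent, let $\Pi$ be the orthogonal projection onto $\mathrm{span}(x_1-x_\ell,\dots,x_{\ell-1}-x_\ell)^\perp$, so that $\Pi=I_d$ for $\ell=1$. Otherwise, let $\Pi:=0$. The measure of an $\ell$-simplex is $1/\ell$ times its base times its height, that is,

$$m_\ell^p(\mathrm{Simpl}(x_1,\dots,x_\ell,\mu))=w\,\|\Pi(x_\ell-\mu)\|^p.\tag{2.1}$$

In particular, $O_P$ and $O_n$ are convex.

Let $\mu_P$ be any minimizer of $O_P$, and let $\hat\mu_n$ be any measurable choice of a minimizer of $O_n$. This includes the choice made in DP, namely the barycentres of the sets of minimizers (see Remark A.1 for existence). With $Y:=\Pi(x_\ell-\mu_P)$, define

$$g:=p\,w\|Y\|^{p-2}Y,\qquad h:=p\,w\|Y\|^{p-2}\Big(\Pi+(p-2)\frac{YY'}{\|Y\|^2}\Big),$$

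and let both be zero when $Y=0$. All of $w,\Pi,Y,g,h$ are symmetric functions of $x_1,\dots,x_\ell$. The quantities $T_P$ and $H_P$ in Theorem 2.5 of DP are

$$T_P(x):=\ell\,\mathrm E[g(X_1,\dots,X_{\ell-1},x)],\qquad H_P:=\mathrm E[h],$$

and their condition (2.6) reads

$$\mathrm E\big[w\|Y\|^{p-2}\big]<\infty.\tag{2.2}$$

### 2.2. Asymptotic properties

The following result is Theorem 2.5 of DP.

**Theorem 2.1.** *Let $(p,\ell)\ne(1,d)$, and let $P$ be $(\ell-1)$-smooth with finite moments of order $2p$. For $p<2$, assume* (2.2). *For $p=1$, assume also that every $\ell$-dimensional flat through $\mu_P$ has $P$-probability less than one. Then $\mathrm E[\|T_P(X_1)\|^2]<\infty$, the matrix $H_P$ is finite and positive definite, and, as $n\to\infty$,*

$$\sqrt n(\hat\mu_n-\mu_P)=H_P^{-1}\frac1{\sqrt n}\sum_{i=1}^nT_P(X_i)+o_{\mathrm P}(1)\ \to_{\mathcal D}\ \mathcal N_d\big(0,H_P^{-1}\mathrm E[T_P(X_1)T_P'(X_1)]H_P^{-1}\big).$$

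For $p<2$, the Hessian of (2.1) blows up along the flat through $x_1,\dots,x_\ell$. It therefore need not be dominated on any neighbourhood of $\mu_P$, which rules out the classical argument for smooth M-estimators. The proof rests on the fact that the Taylor *remainder* is dominated nevertheless, and that the dominating function is the integrand in (2.2).

### 2.3. The spherical case

The next result contains Theorem 2.7 of DP. It also shows that, under sphericity, (2.2) is a condition on a single observation. We write $\Gamma$ for Euler's Gamma function.

**Theorem 2.2.** *Let $(p,\ell)\ne(1,d)$. Let $P$ be spherically symmetric about the origin, with $P[\{0\}]=0$ and finite moments of order $p$. Then the origin is the barycentre of the set of minimizers of $O_P$. With $\mu_P=0$, condition* (2.2) *holds if and only if $\mathrm E[\|X_1\|^{p-2}]<\infty$, which is automatic for $p\ge2$. In that case,*

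$$T_P(x)=c_P\|x\|^{p-2}x,\qquad H_P=c_P\,\frac{d+p-2}{d}\,\mathrm E[\|X_1\|^{p-2}]\,I_d,$$

*where the first expression is read as zero at $x=0$ and*

$$c_P:=\frac{p\,\Gamma(\frac{d-\ell+p+1}2)\Gamma(\frac d2)}{\ell^{p-1}\Gamma(\frac{d-\ell+1}2)\Gamma(\frac{d+p}2)}\,\mathrm E\big[m_{\ell-1}^p(\mathrm{Simpl}(X_1,\dots,X_{\ell-1},0))\big]\in(0,\infty).$$

Only $c_P$ depends on $\ell$, and it cancels in $H_P^{-1}T_P$. This yields the following consequence.

**Corollary 2.1.** *In the setting of Theorem 2.2, assume that $\mathrm E[\|X_1\|^{2p}]$ and $\mathrm E[\|X_1\|^{p-2}]$ are finite. Then*

$$\sqrt n\,\hat\mu_n=\frac{d}{(d+p-2)\mathrm E[\|X_1\|^{p-2}]\sqrt n}\sum_{i=1}^n\|X_i\|^{p-2}X_i+o_{\mathrm P}(1),$$

*which is asymptotically normal with mean zero and covariance matrix*

$$\frac{d\,\mathrm E[\|X_1\|^{2p-2}]}{(d+p-2)^2(\mathrm E[\|X_1\|^{p-2}])^2}\,I_d.$$

As in DP, equivariance transfers the corollary to any centre and scale and, for $\ell=d$, to elliptical distributions.

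## 3. Final comments

Our argument works because the curvature of $O_P$ at $\mu_P$ is the expected curvature of the individual terms (2.1). This fails for the Oja median, $(p,\ell)=(1,d)$. The terms are then piecewise linear, $h$ vanishes, and the curvature of $O_P$ comes from their kinks. That case is also excluded from Theorems 2.5 and 2.7 of DP, and we refer to Godichon-Baggioni and Sallé (2026) for a treatment under density assumptions. We have not revisited the results of DP on covariance estimation, incomplete estimators or hypothesis testing.

## Appendix: Proofs

We use two classical facts about a symmetric kernel $f$ with values in a Euclidean space.

- **(U1)** If $\mathrm E[\|f\|]<\infty$, then $U_n[f]\to\mathrm E[f]$ in probability (Serfling (1980), Section 5.4).
- **(U2)** If $\mathrm E[\|f\|^2]<\infty$ and $\mathrm E[f]=0$, then $\sqrt n\,U_n[f]=\ell n^{-1/2}\sum_{i=1}^nf_1(X_i)+o_{\mathrm P}(1)$, where $f_1(x):=\mathrm E[f(X_1,\dots,X_{\ell-1},x)]$ (Hoeffding (1948); van der Vaart (1998), Theorem 12.3).

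After a translation, we may take $\mu_P=0$. Then $Y=\Pi x_j$ for every $j\le\ell$, and we put

$$V:=w\|Y\|^p=m_\ell^p(\mathrm{Simpl}(x_1,\dots,x_\ell,0)).$$

### A.1. Three elementary lemmas

**Lemma A.1.** *For $0\le q\le p$, we have $w\|Y\|^q\le C\prod_{i=1}^\ell(1+\|x_i\|)^p$.*

*Proof.* Label the vertices $z_0,\dots,z_j$ of a simplex so that $z_0$ has the smallest norm. By Hadamard's inequality, its $j$-measure is at most $\prod_{i=1}^j\|z_i-z_0\|\le2^j\prod_{i=1}^j\|z_i\|$. This bounds both $w$ and $V$, and $w\|Y\|^q\le w+V$. ∎

**Lemma A.2.** *Let $P$ be $(\ell-1)$-smooth and fix a vector $v\ne0$.*

(i) *Almost surely, $X_1,\dots,X_\ell$ are linearly independent, $w>0$, $Y\ne0$ and $\Pi v\ne0$.*

(ii) *If every linear subspace of dimension $\ell$ has probability less than one, then $v\notin\mathrm{span}(X_1,\dots,X_\ell)$ with positive probability.*

*Proof.* Draw the points one at a time. Almost surely, $X_j$ avoids $\mathrm{span}(X_1,\dots,X_{j-1})$ and, for $j\ge2$, the flat $X_1+\mathrm{span}(v,X_2-X_1,\dots,X_{j-1}-X_1)$, since both have dimension at most $\ell-1$. The families $(X_1,\dots,X_\ell)$ and $(v,X_2-X_1,\dots,X_\ell-X_1)$ are thus linearly independent, which gives (i).

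In (ii), each $X_j$ avoids $\mathrm{span}(v,X_1,\dots,X_{j-1})$ with positive conditional probability, since this space has dimension at most $\ell$. Hence $v,X_1,\dots,X_\ell$ are linearly independent with positive probability. ∎

**Lemma A.3.** *For $y,z\in\mathbb R^d$ with $y\ne0$, let*

$$R(y,z):=\|y-z\|^p-\|y\|^p+p\|y\|^{p-2}y'z-\frac p2\|y\|^{p-2}\Big(\|z\|^2+(p-2)\frac{(y'z)^2}{\|y\|^2}\Big).$$

*Then*

$$|R(y,z)|\le C\|z\|^2\Big\{\|y\|^{p-2}\min\Big(1,\frac{\|z\|}{\|y\|}\Big)+\|z\|^{p-2}\,\mathbb I[p>2]\Big\}.$$

*Proof.* Both sides are homogeneous of degree $p$ in $(y,z)$, so we may assume that $\|y\|=1$. If $\|z\|\le1/2$, Taylor's formula gives $|R|\le C\|z\|^3$, because $x\mapsto\|x\|^p$ has bounded third derivatives on $\{1/2\le\|x\|\le3/2\}$. If $\|z\|>1/2$, each term of $R$ is at most $C\|z\|^{\max(p,2)}$ in absolute value. ∎

### A.2. Proof of Theorem 2.1

*Step 1: integrability.* Lemma A.1 and independence show that $w$ and $\|g\|=pw\|Y\|^{p-1}$ are square-integrable. By Jensen's inequality, so is $T_P(X_1)$. The variable $w\|Y\|^{p-2}$ is integrable, by (2.2) if $p<2$ and by Lemma A.1 if $p\ge2$. Hence $h$ is integrable.

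*Step 2: $H_P$ is positive definite.* By Lemma A.2(i), $u:=Y/\|Y\|$ is almost surely defined, and

$$h=p\,w\|Y\|^{p-2}\big\{(\Pi-uu')+(p-1)uu'\big\}.$$

Here $\Pi-uu'$ is the orthogonal projection onto $\mathrm{span}(X_1,\dots,X_\ell)^\perp$. For $v\ne0$, we thus have $v'hv\ge0$. The inequality is strict if $p>1$ and $\Pi v\ne0$, or if $p=1$ and $v\notin\mathrm{span}(X_1,\dots,X_\ell)$. In both cases, Lemma A.2 gives $v'H_Pv>0$.

*Step 3: quadratic approximation.* Apply Lemma A.3 with $y=Y$ and $z=\Pi t$, and use $\Pi Y=Y$ and $\|\Pi t\|\le\|t\|$. Almost surely, for all $\|t\|\le\delta$,

$$\Big|\,w\|Y-\Pi t\|^p-w\|Y\|^p+g't-\tfrac12t'ht\,\Big|\le r_\delta\|t\|^2,\tag{A.1}$$

where

$$r_\delta:=Cw\big\{\|Y\|^{p-2}\min(1,\delta/\|Y\|)+\delta^{p-2}\,\mathbb I[p>2]\big\}.$$

By Step 1 and dominated convergence, $\mathrm E[r_\delta]$ is finite and tends to zero as $\delta\to0$.

Taking expectations in (A.1) gives $O_P(t)-O_P(0)=-\mathrm E[g]'t+O(\|t\|^2)$ as $t\to0$. Since the origin minimizes $O_P$, we have $\mathrm E[g]=0$. By (U2), the vector $\xi_n:=H_P^{-1}U_n[g]$ then satisfies

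$$\sqrt n\,\xi_n=H_P^{-1}\frac1{\sqrt n}\sum_{i=1}^nT_P(X_i)+o_{\mathrm P}(1).\tag{A.2}$$

By the central limit theorem, $\sqrt n\,\xi_n$ has the normal limit stated in the theorem.

Now average (A.1) over the $\ell$-tuples of observations, with $\delta=\delta_n:=n^{-1/4}$. Writing $Q_n(t):=O_n(0)-\xi_n'H_Pt+\frac12t'H_Pt$, we obtain

$$|O_n(t)-Q_n(t)|\le\varepsilon_n\|t\|^2\quad\text{for all }\|t\|\le\delta_n,\tag{A.3}$$

where $\varepsilon_n:=U_n[r_{\delta_n}]+\|U_n[h]-H_P\|$, with the operator norm. The first term of $\varepsilon_n$ is nonnegative with mean $\mathrm E[r_{\delta_n}]\to0$, and (U1) applies to the second. Therefore, $\varepsilon_n=o_{\mathrm P}(1)$.

*Step 4: comparison of minimizers.* Let $s_n$ be the point of the segment $[\xi_n,\hat\mu_n]$ at distance $\min(\|\hat\mu_n-\xi_n\|,n^{-1/2})$ from $\xi_n$. As $O_n$ is convex and minimal at $\hat\mu_n$, we have $O_n(s_n)\le O_n(\xi_n)$.

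With probability tending to one, $\|\xi_n\|+n^{-1/2}\le\delta_n$, so that (A.3) applies at both $s_n$ and $\xi_n$. If $\lambda>0$ is the smallest eigenvalue of $H_P$, then on this event

$$\frac\lambda2\|s_n-\xi_n\|^2\le Q_n(s_n)-Q_n(\xi_n)\le2\varepsilon_n\big(\|\xi_n\|+n^{-1/2}\big)^2.$$

Multiplying by $2n/\lambda$ yields

$$\min\big(n\|\hat\mu_n-\xi_n\|^2,1\big)\le\frac{4\varepsilon_n}\lambda\big(\sqrt n\|\xi_n\|+1\big)^2=o_{\mathrm P}(1).$$

Thus $\sqrt n(\hat\mu_n-\xi_n)=o_{\mathrm P}(1)$, and (A.2) completes the proof. ∎

**Remark A.1.** For completeness, we check that the minimizers and their barycentres exist when $P$ is $(\ell-1)$-smooth with finite moments of order $p$. Lemmas A.1–A.2 hold for any choice of origin. By (2.1), $O_P(\mu)^{1/p}$ is the $L_p$ distance between $w^{1/p}\Pi X_\ell$ and $w^{1/p}\Pi\mu$, and both belong to $L_p$ by Lemma A.1. The linear map $\mu\mapsto w^{1/p}\Pi\mu$ is injective by Lemma A.2(i). Hence $O_P$ is coercive, and its set of minimizers is nonempty, compact and convex. The same argument applies almost surely to $O_n$ for $n>\ell$. Indeed, $X_1,\dots,X_{\ell+1}$ are then the vertices of a nondegenerate simplex, and no nonzero vector is parallel to all of its facets.

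### A.3. Proof of Theorem 2.2 and Corollary 2.1

We may write $X_1=\|X_1\|S$, with $S$ uniform on the unit sphere and independent of $\|X_1\|$. Since $d\ge2$ and $P[\{0\}]=0$, every proper flat is $P$-null. The function $O_P$ is even, so its compact convex set of minimizers (Remark A.1) has its barycentre at the origin.

*Step 1: a beta moment.* Put $b:=\ell^{-p}m_{\ell-1}^p(\mathrm{Simpl}(X_1,\dots,X_{\ell-1},0))$, and note that $0<\mathrm E[b]<\infty$. Let $\Psi$ be the orthogonal projection onto $\mathrm{span}(X_1,\dots,X_{\ell-1})^\perp$, which almost surely has rank $k:=d-\ell+1$. The base–height formula gives $V(X_1,\dots,X_{\ell-1},x)=b\|\Psi x\|^p$. For $x\ne0$ and $q>-k$, we claim that

$$\mathrm E\big[b\|\Psi x\|^q\big]=\kappa_q\,\mathrm E[b]\,\|x\|^q,\qquad\kappa_q:=\frac{\Gamma(\frac{k+q}2)\Gamma(\frac d2)}{\Gamma(\frac k2)\Gamma(\frac{d+q}2)}.\tag{A.4}$$

By sphericity, the left-hand side depends on $x$ only through $\|x\|$. We may therefore replace $x$ with $\|x\|\tilde S$, where $\tilde S$ is uniform on the sphere and independent of the observations. Given the observations, $\|\Psi\tilde S\|^2$ is $\mathrm{Beta}(\frac k2,\frac{d-k}2)$, or equal to one if $\ell=1$. Its moment of order $q/2$ is $\kappa_q$, which proves (A.4).

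The value $q=p-2$ is allowed because $(p,\ell)\ne(1,d)$. Moreover,

$$c_P=p\ell\kappa_p\mathrm E[b],\qquad(k+p-2)\kappa_{p-2}=(d+p-2)\kappa_p.\tag{A.5}$$

*Step 2: the function $T_P$.* By Lemma A.1, $T_P(x)$ is defined for every $x$, and $T_P(0)=0$. Sphericity gives $T_P(Ax)=AT_P(x)$ for every orthogonal matrix $A$. Taking $A$ to fix $x$ and to reverse $x^\perp$ shows that $T_P(x)$ is a multiple of $x$. Since $Y=\Pi x_\ell$, we have $x_\ell'Y=\|Y\|^2$, hence $x_\ell'g=pV$. By (A.4)–(A.5),

$$x'T_P(x)=p\ell\,\mathrm E\big[b\|\Psi x\|^p\big]=c_P\|x\|^p,$$

which gives the formula for $T_P$.

*Step 3: the matrix $H_P$.* Let $Z_1,\dots,Z_\ell$ be the basis of $\mathrm{span}(X_1,\dots,X_\ell)$ that is dual to $X_1,\dots,X_\ell$, so that $Z_i'X_j=\mathbb I[i=j]$. Then

$$\frac Y{\|Y\|^2}=\sum_{i=1}^\ell Z_i,\qquad\frac{\Psi X_\ell}{\|\Psi X_\ell\|^2}=Z_\ell,$$

because, in each identity, both sides lie in this span and have the same inner product with every $X_j$.

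Replace each $X_i$ with $\sigma_iX_i$, where $\sigma_i=\pm1$. This preserves the joint distribution, leaves $V$ unchanged and turns $Z_i$ into $\sigma_iZ_i$. The average of $\|\sum_i\sigma_iZ_i\|^2$ over the $2^\ell$ choices of signs is $\sum_i\|Z_i\|^2$. Exchangeability and (A.4) thus give, in $[0,\infty]$,

$$\begin{aligned}\mathrm E\big[w\|Y\|^{p-2}\big]&=\mathrm E\Big[V\Big\|\sum_{i=1}^\ell Z_i\Big\|^2\Big]=\ell\,\mathrm E\big[V\|Z_\ell\|^2\big]\\&=\ell\,\mathrm E\big[b\|\Psi X_\ell\|^{p-2}\big]=\ell\,\kappa_{p-2}\,\mathrm E[b]\,\mathrm E\big[\|X_1\|^{p-2}\big].\end{aligned}\tag{A.6}$$

This proves the stated equivalence for (2.2). When (2.2) holds, $H_P$ is finite. It commutes with all orthogonal matrices, so it is a multiple of $I_d$. Since $\mathrm{tr}\,\Pi=k$ almost surely, (A.5)–(A.6) yield

$$\mathrm{tr}\,H_P=p(k+p-2)\,\mathrm E\big[w\|Y\|^{p-2}\big]=c_P(d+p-2)\,\mathrm E\big[\|X_1\|^{p-2}\big].$$

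This establishes Theorem 2.2.

Finally, under the assumptions of Corollary 2.1, condition (2.2) holds and all proper flats are $P$-null, so Theorem 2.1 applies. The corollary follows by inserting the formulas for $T_P$ and $H_P$ and using $\mathrm E[SS']=I_d/d$. ∎

## References

Bose, A. (1998). Bahadur representation of $M_m$ estimates. *Ann. Statist.* **26** 771–777.

Brunel, V.-E. (2025). Asymptotics of constrained M-estimation under convexity. arXiv:2511.04612.

Dürre, A. and Paindaveine, D. (2022). Affine-equivariant inference for multivariate location under $L_p$ loss functions. *Ann. Statist.* **50** 2616–2640.

Godichon-Baggioni, A. and Sallé, G. (2026). Recursive estimation of the Oja median and related simplex medians. arXiv:2611.32604.

Haberman, S. J. (1989). Concavity and estimation. *Ann. Statist.* **17** 1631–1661.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

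Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Stat.* **19** 293–325.

Miles, R. E. (1971). Isotropic random simplices. *Adv. in Appl. Probab.* **3** 353–382.

Möttönen, J., Nordhausen, K. and Oja, H. (2010). Asymptotic theory of the spatial median. *Inst. Math. Stat. (IMS) Collect.* **7** 182–193.

Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. *Ann. Statist.* **20** 1514–1533.

Oja, H. (1983). Descriptive statistics for multivariate distributions. *Statist. Probab. Lett.* **1** 327–332.

Paindaveine, D. (2022). On the measure of anchored Gaussian simplices, with applications to multivariate medians. *Bernoulli* **28** 965–996.

Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics*. Wiley, New York.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press, Cambridge.
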